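# Optimal Denial-of-Service Attack Energy Management under a Hard Budget and the Value of Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer with total energy $\Delta$ attacks the lossy link between a sensor and a remote estimator for $T$ slots. It overhears the acknowledgments (ACKs) through an arbitrary memoryless channel with finitely many outputs. We assume that the expected estimation error is bounded without attack and grows exponentially under permanent full-power jamming. Except in one boundary case of the ACK channel, we determine the largest expected terminal and average errors for all $T$ and $\Delta$, up to factors that depend on neither. Both are governed by an $\ell^p$ norm of open-loop burst values, where $p$ is infinite or solves a scalar equation. Hence the energy needed to make the average error diverge is logarithmic in $T$, and the ACKs asymptotically save the fraction $1/p$ of it. We also give a necessary and sufficient condition for the ACKs to raise the average error by at most a bounded factor. Withholding them at random above an explicit rate meets this condition. Finally, suppose that $p$ is finite and that the plant, the dropout law and the power range satisfy regularity conditions. For large budgets and long enough horizons, whenever the optimal error diverges, we find it with vanishing relative error and give an index policy that comes arbitrarily close to it.

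## I. Introduction

A Denial-of-Service (DoS) attacker with a finite battery must decide when to jam a remote estimator and at what power. The timing of a fixed number of attacks was settled in [2] for an ideal link and in [3] for a lossy one. The choice of power was studied in [4].

Qin, Li, Shi and Kang [1] posed the energy management problem over a link whose dropout probability depends on the signal-to-interference-plus-noise ratio (SINR), so that packets are lost even without attack. They gave sufficient conditions that identify the best constant power. For an attacker that overhears the ACKs they gave a backward induction algorithm, and observed numerically that it beats the static attack. They proved monotonicity of the optimal policy after replacing the budget by an additive price.

This leaves several questions open. How much damage can a given budget do? How much of it is due to the ACKs? What does an optimal attack look like under the hard budget? How far must the ACKs be obscured to remove the advantage? The last question makes the attacker's problem partially observed.

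We answer these questions when jamming can destabilize an otherwise stable estimator (Assumption 1). The contributions are as follows.

1. Outside one boundary case of the ACK channel, we find both optimal errors within constant factors, uniformly in the horizon and the budget (Theorem 1).
2. We deduce the critical energy for divergence of the average error, up to an additive constant (Corollary 1). Exact ACKs asymptotically save the fraction $2\log\rho(A)/\log(1/\alpha)$ of it, where $\alpha$ is the dropout probability without attack. We also characterize the ACK channels that are worth only a bounded factor (Corollary 2).
3. Under Assumption 2 and in the large-budget regime (12), we find the optimal value up to a factor $1+o(1)$. The hard budget then acts as a multiplicative price on energy. This leads to a near-optimal policy driven by one scalar index, and with exact ACKs its power is monotone in the index (Theorem 2).

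The power tail that we use is the one found by Kesten [11] and Goldie [12] for random affine recursions. Power tails of estimation errors under packet loss were studied in [14]. Optimal stopping of independent heavy-tailed variables was analyzed by Kennedy and Kertz [13], and our recursion (14) is a controlled analogue of theirs.

Section II states the problem. Section III treats all horizons and budgets. Section IV derives the exact asymptotics and compares the results with earlier work. Sections V and VI contain examples and conclusions. The longer proofs are in the Appendix.

*Notations:* $\rho(A)$ is the spectral radius and $A'$ the transpose. Logarithms are natural. We write $x\lesssim y$ if $x\le cy$, where $c$ depends only on the plant, the power set, the dropout law and the ACK channel. We write $x\asymp y$ if $x\lesssim y\lesssim x$. Further dependence is shown by a subscript. Empty products equal 1, and $1/\infty=0$.

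## II. Problem Setup

The plant and the sensor are those of [1]:
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .$$
The noises are independent, white and Gaussian, with covariances $Q\ge0$ and $R>0$. The pair $(A,C)$ is detectable and $(A,\sqrt Q)$ is controllable. The sensor sends its steady-state Kalman estimate, whose error covariance is $\overline P$. Let $\theta_k=1$ if packet $k$ arrives and $\theta_k=0$ otherwise. With $h(X)=AXA'+Q$, the remote error covariance satisfies
$$P_0=\overline P,\qquad P_k=\theta_k\overline P+(1-\theta_k)h(P_{k-1}).$$

The attack power $\delta_k$ lies in a compact set $\Phi$ with $\{0,\overline\delta\}\subset\Phi\subset\{0\}\cup[\underline\delta,\overline\delta]$, where $\underline\delta>0$. A slot with $\delta_k>0$ is an *attack*. Given the past, packet $k$ is lost with probability $\beta(\delta_k)$, where $\beta:[0,\overline\delta]\to(0,1)$ is continuous and nondecreasing. Put $\alpha=\beta(0)$. The SINR law of [1] is
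$$\beta(\delta)=1-\Big[1-\mathcal Q\Big(\sqrt{2\delta^sG^s/(\delta G^a+\sigma^2)}\Big)\Big]^L, \tag{1}$$
where $\mathcal Q$ is the Gaussian tail, $L$ is the packet length, and the other parameters are positive constants.

After slot $k$ the attacker sees a signal $z_k$ from a finite alphabet. Given the past and $\theta_k$, it has law $W_{\theta_k}$. Letters with $W_0(z)=W_1(z)=0$ are discarded. *Exact ACKs* means $z_k=\theta_k$. If $W_0=W_1$, the signals are pure noise and the attack is *open-loop*.

A policy chooses $\delta_k$ as a function of $z_1,\dots,z_{k-1}$. Randomization only mixes such policies and gains nothing. Let $S_k=\delta_1+\dots+\delta_k$.

*Problem 1:* Over all policies with $S_T\le\Delta$ on every signal path, find
$$V_{\rm ter}=\sup\mathbb E\operatorname{Tr}P_T,\qquad V_{\rm av}=\sup\frac1T\sum_{t=1}^T\mathbb E\operatorname{Tr}P_t .$$

Problem 6 of [1] is the case of exact ACKs and finite $\Phi$. Put $\lambda=\rho(A)^2$. The following is assumed throughout.

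*Assumption 1:* $\mu:=\lambda\alpha<1$ and $\varrho:=\lambda\beta(\overline\delta)>1$.

If $\mu\ge1$, the error diverges without attack. If $\varrho<1$, it stays bounded under every attack. We do not treat $\varrho=1$.

Three parameters enter the results. The first is $\nu=2(m_A-1)$, where $m_A$ is the size of the largest Jordan block of $A$ whose eigenvalue has modulus $\rho(A)$. The second is the best growth rate per unit of energy,
$$\kappa=\max_{\delta\in\Phi\setminus\{0\}}\frac{\log(\lambda\beta(\delta))}{\delta}>0,$$
attained at a power that we denote by $\delta_*$.

For the third, consider $\lambda$ times the posterior probability of a loss:
$$a(\delta,z)=\frac{\lambda\beta(\delta)W_0(z)}{\beta(\delta)W_0(z)+(1-\beta(\delta))W_1(z)}\in[0,\lambda].$$
Let $a(\delta)$ be this quantity when $z$ is drawn from the law in the denominator. Then $\mathbb Ea(\delta)=\lambda\beta(\delta)$. Write $a=a(0)$ and let $a_{\max}$ be its largest value.

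If $a_{\max}>1$, convexity and $\mathbb Ea=\mu<1$ give a unique $p>1$ with
$$\mathbb Ea^p=1, \tag{2}$$
and $\mathbb Ea^q<1$ for $0<q<p$. If $a_{\max}<1$, set $p=\infty$. The *boundary case* is $a_{\max}=1$. Open-loop attacks have $p=\infty$, and exact ACKs have $p=\log(1/\alpha)/\log\lambda$.

## III. Optimal Attack Energy Management for Every Horizon and Budget

We treat the two indexes together. Let $\mathcal T=\{T\}$ for the terminal error and $\mathcal T=\{0,\dots,T\}$ for the average error, and put
$$D=\sup\sum_{t\in\mathcal T}\mathbb E\operatorname{Tr}P_t .$$
Thus $D=V_{\rm ter}$ or $D=TV_{\rm av}+\operatorname{Tr}\overline P$.

### A. The Value of a Burst

Let $g_0=\operatorname{Tr}\overline P$ and $g_n=\lambda^{-n}\operatorname{Tr}[h^n(\overline P)-h^{n-1}(\overline P)]$ for $n\ge1$. For a window of slots $(i,t]$, let $Z_{i,t}=\lambda^{t-i}$ if all its packets are lost, and $Z_{i,t}=0$ otherwise. In particular $Z_{t,t}=1$. Telescoping gives
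$$\operatorname{Tr}P_t=\sum_{i=0}^t g_{t-i}Z_{i,t}. \tag{3}$$

*Lemma 1:* $g_n\asymp(n+1)^\nu$.

*Proof:* See the Appendix. ∎

Maximizing over deterministic profiles $(\delta_1,\dots,\delta_n)\in\Phi^n$ of total energy at most $E$, define
$$s_n(E)=\max\prod_{j=1}^n\lambda\beta(\delta_j),\qquad b_n(E)=\max\sum_{m=0}^n\prod_{j=1}^m\lambda\beta(\delta_j).$$
Let $B_n=s_n$ for the terminal error and $B_n=b_n$ for the average error. Write $\|B\|_p$ for the $\ell^p$ norm of $(B_n(\Delta))_{0\le n\le T}$.

*Lemma 2:* Let $\eta=(\underline\delta/\overline\delta)\log\varrho$.

1. For integers $0\le j\le\min(T,\Delta/\underline\delta)$, we have $\|(B_n(\Delta-j\underline\delta))_{n\le T-j}\|_p\lesssim e^{-\eta j}\|B\|_p$.
2. $b_n(E)\asymp\max_{m\le n}s_m(E)$.
3. $s_n(E)\le e^{\kappa E}$ for all $n$, and $s_{\lfloor E/\delta_*\rfloor}(E)\ge e^{\kappa(E-\delta_*)}$.

*Proof:* Let $j'=\lfloor j\underline\delta/\overline\delta\rfloor\le j$. Placing $j'$ full-power slots before a profile gives
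$$B_n(E-j\underline\delta)\le\varrho^{-j'}B_{n+j'}(E), \tag{4}$$
which proves 1).

For 2), the lower bound is immediate. Fix a profile, let $M_m$ be its partial products, and group the indices $m$ by the number $j$ of attacks in $(m,n]$. By (4), applied to $s$, each term of group $j$ is at most $\varrho^{-j'}\max_{l\le n}s_l(E)$. Within a group, successive terms have ratio $\mu$. Summing these two geometric series gives the upper bound.

Item 3) holds because $\lambda\beta(\delta)\le e^{\kappa\delta}$ on $\Phi$, with equality at $\delta_*$. ∎

### B. The Value of Waiting

Under any policy, put $a_k=a(\delta_k,z_k)$ and
$$Y_0=1,\qquad Y_k=1+a_kY_{k-1}=\sum_{i=0}^k a_{i+1}\cdots a_k .$$

We couple this process with an unattacked one. Let $a'_k$, $k\in\mathbb Z$, be independent copies of $a$, independent of everything else. Set $a^0_k=a_k$ if $k\ge1$ and $\delta_k=0$, and $a^0_k=a'_k$ otherwise. Let $\mathcal F_k$ be generated by the signals and the $a'_j$ up to time $k$. Then $a^0_k$ has the law of $a$ and is independent of $\mathcal F_{k-1}$. Define $Y^0_k$ like $Y_k$, with $a^0$ in place of $a$.

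*Lemma 3:* Under any policy, for $i\le k\le t$,
$$\mathbb E[Z_{i,t}\mid\mathcal F_k]=a_{i+1}\cdots a_k\ \widetilde{\mathbb E}_k\prod_{j=k+1}^t\lambda\beta(\delta_j), \tag{5}$$
where under $\widetilde{\mathbb E}_k$ the signals after time $k$ are independent with law $W_0$. Consequently,
$$\mathbb E\Big[\sum_{t\in\mathcal T,\,t\ge k}Z_{i,t}\Bigm|\mathcal F_k\Big]\le a_{i+1}\cdots a_k\,B_{T-k}(\Delta-S_k), \tag{6}$$
with equality if a maximizing profile is played after time $k$. Moreover,
$$\mathbb E\big[Z_{i,t}\mathbf 1\{(i,t]\text{ contains at most }J\text{ attacks}\}\bigm|\mathcal F_i\big]\le\alpha^{-J}\mu^{t-i}. \tag{7}$$

*Proof:* The probability of a path of arrivals and signals is a product with one factor per slot. This factor is $\beta(\delta_j)W_0(z_j)$ for a loss and $(1-\beta(\delta_j))W_1(z_j)$ for an arrival. The powers depend only on the signals. So, given $\mathcal F_k$, the past losses are independent with probabilities $a_j/\lambda$, and they are independent of the future. Summing the loss factors over the future signals gives (5).

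Every signal path yields a feasible profile, which gives (6). Finally, $Z_{i,t}/\prod_{j=i+1}^t\lambda\beta(\delta_j)$ has conditional mean 1. On the event in (7), its denominator is at most $\alpha^{-J}\mu^{t-i}$. ∎

Let $Y=\sum_{j\ge0}a^{(1)}\cdots a^{(j)}$, where the $a^{(j)}$ are independent copies of $a$. Then $Y$ has the law of $1+aY$ with $a$ independent of $Y$. Also $Y^0_k$ has the law of the partial sum over $j\le k$, and the remainder has mean $\mu^{k+1}/(1-\mu)$.

*Lemma 4:* If $a_{\max}>1$, then $\Pr(Y>x)\asymp x^{-p}$ for $x\ge1$.

This tail behavior is classical [11], [12]. The Appendix gives a short proof that includes lattice laws, as exact ACKs require.

*Proposition 1:* Let $a_{\max}\ne1$ and $u_0,\dots,u_T\ge0$.

1. $\mathbb E\max_k u_kY^0_k\lesssim\|u\|_p$.
2. There is a stopping time $\tau\le T$ of $Y^0$ with $\mathbb E[u_\tau Y^0_\tau]\gtrsim\|u\|_p$. It is either a fixed time maximizing $u_k$, or the first $k$ with $u_kY_k^0>\|u\|_p$ (and $T$ if there is none).
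3. Under any policy with at most $J$ attacks, $\mathbb E\max_k u_kY_k\lesssim_J\|u\|_p$.

*Proof:* See the Appendix. ∎

### C. Solution within Constant Factors

**Theorem 1:** Suppose that Assumption 1 holds and $a_{\max}\ne1$. Let $\ell=1+\min(T,\Delta)$. For all $T\ge1$ and $\Delta\ge0$,
$$V_{\rm ter}\asymp\ell^\nu\big\|(s_n(\Delta))_{0\le n\le T}\big\|_p,\qquad V_{\rm av}\asymp1+\frac{\ell^\nu}{T}\Big\|\big(\max_{m\le n}s_m(\Delta)\big)_{0\le n\le T}\Big\|_p .$$
Both orders are attained by staying silent until a fixed time or a threshold crossing of $Y_k$, and then playing one open-loop profile.

*Proof:* By Lemma 2 and $s_0=1$, the claim is that
$$D\asymp|\mathcal T|+\ell^\nu\|B\|_p. \tag{8}$$

*Upper bound.* Fix a policy. Let $\tau_j$ be the slot of its $j$th attack, with $\tau_0=0$ and with $\tau_j=\infty$ if there is none. The windows whose first attack is $\tau_j$ have total weight
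$$\Sigma_j=\mathbb E\sum_{t\in\mathcal T}\sum_i Z_{i,t}\mathbf 1\{\tau_{j-1}\le i<\tau_j\le t\}.$$
The event $\{\tau_j=k+1\}$ belongs to $\mathcal F_k$. On it, $k\ge j-1$ and $S_k\ge(j-1)\underline\delta$. There is no attack in $(\tau_{j-1},k]$, so also $\sum_{i=\tau_{j-1}}^k a_{i+1}\cdots a_k\le Y^0_k$. By (6), Proposition 1 and Lemma 2,
$$\Sigma_j\le\mathbb E\max_{j-1\le k\le T}Y^0_kB_{T-k}\big(\Delta-(j-1)\underline\delta\big)\lesssim e^{-\eta j}\|B\|_p. \tag{9}$$
If $j$ attacks are infeasible, then $\Sigma_j=0$.

Choose a constant $c_0\ge1$ with $\mu\alpha^{-1/(c_0\underline\delta)}<1$, and split the windows in (3) into three classes.

- Windows without an attack contribute $O(|\mathcal T|)$, by (7) and Lemma 1.
- A window of length $n>c_0\ell$ exists only if $\ell=1+\Delta$. It then contains at most $n/(c_0\underline\delta)$ attacks. By (7), these windows also contribute $O(|\mathcal T|)$.
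- All other windows have $g_{t-i}\lesssim\ell^\nu$. By (9), they contribute $O(\ell^\nu\|B\|_p)$.

*Lower bound.* Clearly $D\ge g_0|\mathcal T|$. Let $n_0=\min(T,\lfloor\Delta/\overline\delta\rfloor)$, so that $n_0+1\asymp\ell$. We have $s_n(\Delta)=\varrho^n$ for $n\le n_0$. Together with Lemma 2, this has two consequences.

First, the weights $u_k=B_{T-k}(\Delta)\mathbf 1\{T-k\ge n_0\}$ satisfy $\|u\|_p\asymp\|B\|_p$. Second, if $u_k>0$, there is $m\ge n_0$ with $k+m\in\mathcal T$ and $s_m(\Delta)\gtrsim u_k$.

Stay silent until the time $\tau$ of Proposition 1, so that $Y=Y^0$ up to $\tau$. If $u_\tau>0$, play a profile attaining the corresponding $s_m(\Delta)$. The windows $(i,\tau+m]$ with $i\le\tau$ have length at least $n_0$. By (5) and Lemma 1, their contribution is $\gtrsim\ell^\nu\mathbb E[u_\tau Y^0_\tau]\gtrsim\ell^\nu\|B\|_p$. ∎

Thus the ACK channel affects the order of the damage only through $p$. An open-loop attacker obtains the largest burst value, and feedback replaces this maximum by an $\ell^p$ norm.

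### D. Critical Energy and Protection of the ACKs

*Corollary 1:* Let $a_{\max}\ne1$. For $\Delta\le\delta_*T/2$,
$$V_{\rm av}\asymp1+(1+\Delta)^\nu e^{\kappa\Delta}\,T^{1/p-1}. \tag{10}$$
Along any sequence of problems with $T\to\infty$, $V_{\rm av}$ stays bounded if and only if $\Delta-\Delta_c(T)$ is bounded above, where
$$\Delta_c(T)=\frac{(1-1/p)\log T-\nu\log\log T}{\kappa}.$$

*Proof:* By Lemma 2, $b_n(\Delta)\lesssim e^{\kappa\Delta}$ for all $n$, and the reverse bound holds for $n\ge T/2$. Theorem 1 gives (10). For fixed $x$ and large $T$, the second term of (10) at $\Delta=\Delta_c(T)+x$ is $\asymp e^{\kappa x}$. Since $V_{\rm av}$ is nondecreasing in $\Delta$, the criterion follows. ∎

For open-loop attacks and $\Delta\le\delta_*T$, the order in (8) is attained by using the constant power $\delta_*$ in the last $\lfloor\Delta/\delta_*\rfloor$ slots. In this range, varying the power without feedback gains only a constant factor.

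Let $V^{\rm open}_{\rm av}$ denote the open-loop optimum. The next result includes the boundary case.

*Corollary 2:* The ratio $V_{\rm av}/V_{\rm av}^{\rm open}$ is bounded over all $T$ and $\Delta$ if and only if
$$W_1(z)>\varepsilon_cW_0(z)\ \text{ for every }z,\qquad\text{where }\ \varepsilon_c=\frac{\alpha(\lambda-1)}{1-\alpha}. \tag{11}$$
Under (11), the corresponding ratio for the terminal error is also bounded.

*Proof:* Condition (11) is equivalent to $a_{\max}<1$. In that case Theorem 1 applies to both attackers with $p=\infty$.

Now let $a_{\max}\ge1$. Fix $m$, take $T$ even and put $\Delta=\delta_*T/2$. With probability tending to 1 as $T\to\infty$, a silent attacker sees $m$ consecutive values $a_k\ge1$ within the first $T/2$ slots. At that moment $Y_k\ge m$. Jamming the next $T/2$ slots at power $\delta_*$ gives $D\gtrsim m\ell^\nu e^{\kappa\Delta}$, by (5). The open-loop value of $D$ is $O(T+\ell^\nu e^{\kappa\Delta})$, and $m$ is arbitrary. ∎

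*Example 1:* Suppose that the estimator is silent after a loss, and withholds each ACK independently with probability $\varepsilon$. Then (11) holds exactly when $\varepsilon>\varepsilon_c$. For $\varepsilon<\varepsilon_c$, equation (2) gives
$$\frac1p=\frac{\log(\lambda\alpha/q)}{\log(1/q)},\qquad q=\alpha+(1-\alpha)\varepsilon .$$

## IV. Asymptotically Optimal Dynamic Attack Energy Management

In this section $a_{\max}>1$. To find the leading constant, we must account for attacks that are started and then abandoned.

### A. Tradeoff Between Attack Energy and System Degradation

Spending energy $\delta$ now reduces the value of a later burst by about the factor $e^{-\kappa\delta}$. This suggests the following iteration on $x\ge0$:
$$U_0(x)=\max(1,x),\qquad U_{n+1}(x)=\max_{\delta\in\Phi}e^{-\kappa\delta}\,\mathbb EU_n(a(\delta)x).$$

*Lemma 5:* The functions $U_n$ increase to a convex, nondecreasing, 1-Lipschitz function $U$ satisfying
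$$\max(1,x)\le U(x)\le1+x,\qquad U(x)=\max_{\delta\in\Phi}e^{-\kappa\delta}\,\mathbb EU(a(\delta)x).$$
Let $\pi(x)$ be the largest maximizer, and put
$$\Gamma(x)=U(x)-\mathbb EU(ax),\qquad\Lambda(y)=\mathbb E\Gamma(yY).$$
Then $\pi(x)=\Gamma(x)=0$ for $x<1-e^{-\kappa\underline\delta}$, and $\Lambda(y)\asymp y^p$ as $y\downarrow0$.

*Proof:* The choices $\delta=0$ and $\delta=\delta_*$ show that $U_1\ge U_0$. The iteration preserves order and convexity. It also preserves the bound $1+x$, since $e^{-\kappa\delta}\lambda\beta(\delta)\le1$. Interchanging suprema gives the equation for $U$. Convexity and the two bounds force all slopes into $[0,1]$.

A positive power yields at most $e^{-\kappa\underline\delta}+x$, which is less than 1 for the stated $x$. Hence $\pi$ and $\Gamma$ vanish there. Finally, $\max\{0,(1-\mu)x-1\}\le\Gamma(x)\le x$. With Lemma 4 and $p>1$, these facts give the estimate for $\Lambda$. ∎

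### B. Sufficient Conditions

*Assumption 2:*

1. The sequence $g_n$ has a finite limit $g$.
2. $\Phi=\{0\}\cup[\underline\delta,\overline\delta]$, the derivative $(\log\beta)''$ is continuous and negative on $[0,\overline\delta]$, and $\underline\delta<\delta_*<\overline\delta$.

By Lemma 1, condition 1) implies $\nu=0$ and $g>0$. Since
$$g_n=\lambda^{-n}\operatorname{Tr}\big[A^{n-1}(h(\overline P)-\overline P)(A')^{n-1}\big],$$
it holds if $A$ is normal. It also holds if $A$ has just one eigenvalue of largest modulus and that eigenvalue is simple.

The SINR law (1) always meets the curvature requirement. Indeed, $H(x)=1-(1-\mathcal Q(x))^L$ is the tail of the maximum of $L$ independent standard normal variables. That maximum has a log-concave density, so $\log H$ is concave, with negative derivative. The argument of $\mathcal Q$ in (1) has positive second derivative in $\delta$. The chain rule gives $(\log\beta)''<0$.

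Put $n_*=\Delta/\delta_*$. We consider sequences of problems with
$$\Delta\to\infty,\qquad\frac{T-n_*}{\sqrt\Delta}\to\infty,\qquad\text{and, for the average error, }\ \Delta-\Delta_c(T)\to\infty. \tag{12}$$
So the horizon has room for a full burst, and the budget is large enough to make the error diverge.

Let $\gamma=-\delta_*^2(\log\beta)''(\delta_*)$. Let $K=\sup_{n,E}e^{-\kappa E}b_n(E)$, which is finite by Lemma 2. Define weights $u_k$ and a scale $N$ by
$$\begin{aligned}
&\text{terminal error:}&&u_k=\exp\Big(-\frac{\gamma(T-k-n_*)^2}{2n_*}\Big),&&N=\sqrt{\frac{2\pi n_*}{p\gamma}},\\
&\text{average error:}&&u_k=K\,\mathbf 1\{k\le T-n_*\},&&N=K^p(T-n_*).
\end{aligned} \tag{13}$$
In both cases $N\to\infty$, $\|u\|_p^p\sim N$ and $\sum_ku_k=O(N)$. The maximum and the total variation of $u$ stay bounded.

*Lemma 6:* Suppose that Assumption 2 and (12) hold. For fixed $M$, let
$$r_k=\sup_{\Delta-M\le E\le\Delta}\big|e^{-\kappa E}B_{T-k}(E)-u_k\big|.$$
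Then $\|r\|_p^p=o(N)$.

*Proof:* See the Appendix. ∎

### C. Asymptotically Exact Solution

Define a deterministic sequence by
$$f_T=N^{1/(2p)},\qquad f_{k-1}=f_k\big[1+\Lambda(u_k/f_k)\big]. \tag{14}$$
This scalar recursion has no energy state and no belief state. Since $u_k/f_k\to0$ uniformly, Lemma 5 gives
$$f_{k-1}^p-f_k^p=(p+o(1))f_k^p\,\Lambda(u_k/f_k)\asymp u_k^p \tag{15}$$
uniformly in $k$. Hence $f_0\asymp N^{1/p}$.

**Algorithm 1** (index policy with integer parameter $J\ge1$)

1. While fewer than $J$ attacks have been made, use the power $\delta_{k+1}=\pi(u_kY_k/f_k)$, and update $Y_k$ from the signals.
2. If the $J$th attack occurs at slot $\tau$, ignore all later signals and play a profile attaining $B_{T-\tau}(\Delta-S_\tau)$.

The policy is feasible once $\Delta\ge J\overline\delta$.

*Proposition 2:* Suppose that Assumption 2 and (12) hold. Fix $J$, and let $\tau=\min(\tau_J,T)$. Uniformly over policies,
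$$\mathbb E\big[e^{-\kappa S_\tau}u_\tau Y_\tau\big]\le(1+o(1))f_0 .$$
Under Algorithm 1, the left side is at least $(1-e^{-\kappa J\underline\delta}-o(1))f_0$.

*Proof:* See the Appendix. ∎

**Theorem 2:** Suppose that Assumptions 1 and 2 hold and $a_{\max}>1$. In the regime (12), with $u$ and $N$ chosen as in (13) for the index in question, the following statements hold.

1. The optimal errors satisfy
$$V_{\rm ter}\sim g\,e^{\kappa\Delta}f_0,\qquad V_{\rm av}\sim g\,e^{\kappa\Delta}f_0/T .$$
2. For each fixed $J$, Algorithm 1 achieves at least the fraction $1-e^{-\kappa J\underline\delta}-o(1)$ of the optimum.
3. If the finite values of $\log a$ do not all lie in a lattice $d\mathbb Z$, then $f_0\sim c_*N^{1/p}$, where
$$c_*^p=\frac{p\,\mathbb E[Y^p-(Y-1)^p]}{\mathbb E[a^p\log a]}\int_0^\infty\Gamma(x)x^{-p-1}\,dx .$$
4. With exact ACKs, $\pi(x)$ is nondecreasing and tends to $\delta_*$ as $x\to\infty$.

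*Proof:* Put $\Omega=e^{\kappa\Delta}f_0$. Lemma 6 gives $\|B\|_p\asymp\Omega$. Also $|\mathcal T|=o(\Omega)$. For the average error, this follows from the last condition in (12) when $n_*\le T/2$, and from $T=O(\Delta)$ otherwise.

For every $\epsilon>0$, (3) and $g_n\to g$ give
$$\Big|\operatorname{Tr}P_t-g\sum_iZ_{i,t}\Big|\le\epsilon\sum_iZ_{i,t}+O_\epsilon(1).$$
So for 1) and 2) it suffices to compare $\mathbb E\sum_{t\in\mathcal T}\sum_iZ_{i,t}$ with $\Omega$.

Fix $J$ and a policy. Let $\tau=\min(\tau_J,T)$, and split the windows into three classes.

- Windows with $t<\tau$ contain fewer than $J$ attacks. By (7), they contribute $O_J(|\mathcal T|)=o(\Omega)$.
- A window with $i>\tau$ has no attack, or its first attack is $\tau_j$ for some $j>J$. By (7) and (9), these windows contribute $o(\Omega)+O(e^{-\eta J}\Omega)$.
- By (6), windows with $i\le\tau\le t$ contribute at most $\mathbb E[Y_\tau B_{T-\tau}(\Delta-S_\tau)]$. Equality holds under Algorithm 1.

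Apply Lemma 6 with $M=J\overline\delta$. Then apply item 3) of Proposition 1, with weights $r$, to the policy silenced after $\tau$. This gives
$$\mathbb E\big[Y_\tau B_{T-\tau}(\Delta-S_\tau)\big]=e^{\kappa\Delta}\,\mathbb E\big[e^{-\kappa S_\tau}u_\tau Y_\tau\big]+o(\Omega).$$
By Proposition 2, every policy obtains at most $(1+O(e^{-\eta J})+o(1))\Omega$, while Algorithm 1 obtains at least $(1-e^{-\kappa J\underline\delta}-o(1))\Omega$. Since $J$ is arbitrary, 1) and 2) follow.

For 3), we use the Kesten–Goldie theorem [12, Theorem 4.1] in the following form. If $a\ge0$ is bounded, $\mathbb Ea^p=1$, and the law of $\log a$ given $a>0$ is not supported on any $d\mathbb Z$, then
$$x^p\Pr(Y>x)\to c_+:=\frac{\mathbb E[Y^p-(Y-1)^p]}{p\,\mathbb E[a^p\log a]}\qquad(x\to\infty).$$
The function $\Gamma$ is Lipschitz and vanishes near 0. By Lemma 4, dominated convergence and integration by parts,
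$$y^{-p}\Lambda(y)=y^{-p}\int_0^\infty\Gamma'(x)\Pr(Y>x/y)\,dx\ \longrightarrow\ p\,c_+\int_0^\infty\Gamma(x)x^{-p-1}dx$$
as $y\downarrow0$. Summing (15) over $k$ proves 3).

For 4), exact ACKs give $\mathbb EU(a(\delta)x)=1+\beta(\delta)y$, where $y=U(\lambda x)-1$ is nondecreasing in $x$. The function $-\kappa\delta+\log(1+\beta(\delta)y)$ has increasing differences in $(\delta,y)$, so its largest maximizer is nondecreasing in $y$. As $y\to\infty$, this maximizer tends to the unique maximizer $\delta_*$ of $e^{-\kappa\delta}\beta(\delta)$. ∎

With exact ACKs, $Y$ equals $1+\lambda+\dots+\lambda^j$ with probability $(1-\alpha)\alpha^j$. This is a lattice case, and the constant is obtained from (14) directly.

*Remark 1:* Under the hypotheses of Theorem 2, feedback multiplies the average error by a factor of order $(T-n_*)^{1/p}$ and the terminal error by a factor of order $\Delta^{1/(2p)}$. Discretizing the power can hide the second gain. Suppose that $\Phi$ is finite and $\delta_*$ is unique. Then $\kappa\delta-\log(\lambda\beta(\delta))\gtrsim|\delta-\delta_*|$ on $\Phi$, so $s_n(\Delta)\le e^{\kappa\Delta-c|n-n_*|}$ for some $c>0$. By Theorem 1, the terminal gain is then bounded for $T\ge n_*$.

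### D. Comparison with Existing Results

The algorithm in [1] solves one instance at a time, with exact ACKs and finitely many powers. Theorems 1 and 2 describe how the optimum depends on the horizon and the budget, and they allow noisy ACKs.

Threshold policies are known under an average energy constraint [5] and under an additive price [1], [6]. In particular, the idea of waiting for natural losses before jamming appears in [6]. Zhong et al. [7] prove monotonicity for an energy-harvesting jammer with a battery. They assume that the error stays bounded under permanent full-power jamming, which is the opposite of our regime.

Hiding the ACKs and deceiving the jammer were studied as games in [8], [9]. An attack that waits and then bursts appears in [10], where the wait serves to satisfy an average power constraint. To our knowledge, the $\ell^p$ formula, the critical energy, the threshold (11) and the asymptotics of Theorem 2 are new.

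## V. Examples

The numbers below are rounded evaluations of the formulas. The plant in Example 1 of [1] has eigenvalues $1.2$ and $1$, so $\lambda=1.44$ and $\nu=0$.

### A. Finitely Many Power Levels

Section VII-E of [1] takes $\Phi=\{0,5,10,15\}$, with dropout probabilities $0.1$, $0.3$, $0.7$ and $0.9$. Then $\delta_*=15$ and $\kappa\approx0.0173$, and exact ACKs give $1/p\approx0.158$. The critical energy is about $57.9\log T$ without ACKs and $48.7\log T$ with them. Withholding more than $4.9\%$ of the ACKs reduces their value to a bounded factor.

### B. The SINR Law

Take (1) with $L=20$, $\delta^s=10$, $G^s=G^a=1$, $\sigma^2=2$ and $[\underline\delta,\overline\delta]=[2,20]$, as in Section VII-B of [1]. Then $\alpha\approx0.0155$, $\delta_*\approx11$ and $\kappa\approx0.023$, and both assumptions hold. Exact ACKs give $1/p\approx0.088$, and $\varepsilon_c\approx0.7\%$.

## VI. Conclusions

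When jamming can destabilize a stable estimator, the growth of the optimal damage is governed by two exponents, outside the boundary case. The rate $\kappa$ converts energy into error, and $p$ measures what the attacker learns from the ACKs. These exponents give the critical energy and, under regularity conditions, lead to an asymptotically exact solution. Condition (11) tells the defender exactly when the ACKs are worth only a bounded factor. The results concern expected errors, in which rare long outages dominate, and they assume memoryless channels.

## Appendix

*Proof of Lemma 1:* Let $X=h(\overline P)\ge Q\ne0$. The measurement update gives
$$\overline P=X^{1/2}\big(I+X^{1/2}C'R^{-1}CX^{1/2}\big)^{-1}X^{1/2}.$$
Hence $\overline P\ne0$ and $\overline P\le h(\overline P)$. In particular $g_0>0$. Put
$$c_n=\operatorname{Tr}h^n(\overline P)=\operatorname{Tr}\Big[A^n\overline P(A')^n+\sum_{j<n}A^jQ(A')^j\Big].$$
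The Jordan form gives $\operatorname{Tr}[A^n(A')^n]\asymp(n+1)^\nu\lambda^n$. Since $\lambda>1$, we get $c_n\lesssim(n+1)^\nu\lambda^n$, which proves the upper bound.

Let $d$ be the state dimension. For $n\ge d$, the last $d$ terms of the sum add up to $A^{n-d}G(A')^{n-d}$, where $G>0$ is the controllability Gramian. So $c_n\gtrsim(n+1)^\nu\lambda^n$ for $n\ge d$. We can therefore fix $l\ge d$ such that $c_{n+l}\ge2c_{n-1}$ for all $n\ge1$.

The increments $c_n-c_{n-1}=\operatorname{Tr}[A^{n-1}(X-\overline P)(A')^{n-1}]$ are nonnegative, and each is at most $\|A\|^2$ times the previous one. Thus
$$c_n-c_{n-1}\gtrsim c_{n+l}-c_{n-1}\ge c_{n+l}/2,$$
which proves the lower bound. ∎

*Proof of Lemma 4:* Let $M_j=a^{(1)}\cdots a^{(j)}$. By (2), $M_j^p$ is a martingale of mean 1. It tends to 0 because $Y<\infty$ almost surely. Stopped when $M_j$ first exceeds $x$, it is bounded by $(\lambda x)^p$. Hence
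$$\Pr(Y>x)\ge\Pr\big(\sup_jM_j>x\big)\ge(\lambda x)^{-p}.$$

For the upper bound, note that $\mathbb Ea^{p-1}<1$. So $\mathbb EY^{p-1}<\infty$, by Minkowski's inequality if $p\ge2$ and by subadditivity otherwise. Let $\phi(y)=\min(y,x)^p$. Since $aY$ has the law of $Y-1$,
$$\mathbb E\phi(Y)-\mathbb E\phi(aY)\le p\,\mathbb EY^{p-1}.$$
By (2), $\phi(y)-\mathbb E\phi(ay)\ge0$ for every $y\ge0$. For $x\le y\le x\mu^{-1/2}$, this difference is at least $x^p(1-\mu^{p/2})\Pr(a\le\mu)$. Here $\Pr(a\le\mu)>0$ because $\mathbb Ea=\mu$. Therefore $\Pr(x\le Y\le x\mu^{-1/2})\lesssim x^{-p}$. Summing this bound at the points $x\mu^{-j/2}$, $j\ge0$, completes the proof. ∎

*Proof of Proposition 1:* We may assume $\|u\|_p=1$. If $p=\infty$, then $1\le Y^0_k\le(1-a_{\max})^{-1}$, which gives 1) and 2).

Let $p<\infty$. Lemma 4 and the union bound give $\Pr(\max_ku_kY^0_k>x)\lesssim x^{-p}$ for $x\ge1$. Since $p>1$, integration proves 1).

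For 2), let $\mathcal E_k=\{u_kY^0_k>1\}$, and let $X$ count the events $\mathcal E_k$ that occur. Markov's inequality, applied to the remainder of the series for $Y$, gives
$$\Pr(\mathcal E_k)\ge\Pr(u_kY>2)-\frac{u_k\mu^{k+1}}{1-\mu}.$$
Hence $\mathbb EX\ge c_1-c_2\max_ku_k$ for some positive constants $c_1,c_2$. If $\max_ku_k\ge c_1/(2c_2)$, the fixed time suffices, because $Y^0_k\ge1$.

Otherwise $c_1/2\le\mathbb EX\lesssim1$. For $k<l$, write $Y^0_l=Y'+MY^0_k$. Here $(Y',M)$ is independent of $Y^0_k$, $Y'$ has the law of $Y^0_{l-k-1}$, and $\mathbb EM=\mu^{l-k}$. By Markov's inequality and Lemma 4,
$$\begin{aligned}\Pr(\mathcal E_k\cap\mathcal E_l)&\le\Pr(\mathcal E_k)\Pr(2u_lY'>1)+2u_l\mu^{l-k}\,\mathbb E[Y^0_k\mathbf 1_{\mathcal E_k}]\\&\lesssim u_k^pu_l^p+\mu^{l-k}u_k^{p-1}u_l .\end{aligned}$$
Since $u_k^{p-1}u_l\le u_k^p+u_l^p$, summation gives $\mathbb EX^2\lesssim1$. Thus $\Pr(X\ge1)\ge(\mathbb EX)^2/\mathbb EX^2\gtrsim1$, and the threshold rule proves 2).

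For 3), with $p$ finite or infinite, group the terms $a_{i+1}\cdots a_k$ of $Y_k$ by the first attack in $(i,k]$. This gives
$$\max_ku_kY_k\le\max_ku_kY^0_k+\sum_{j:\,\tau_j\le T}Y^0_{\tau_j-1}\sum_{k=\tau_j}^Tu_k\,a_{\tau_j}\cdots a_k .$$
By (5) and (7), $\mathbb E[a_{i+1}\cdots a_k\mid\mathcal F_i]\le\alpha^{-J}\mu^{k-i}$. Put $\overline u_i=\sum_{k>i}\mu^{k-i}u_k$. Conditioning at the stopping time $\tau_j-1$ bounds the mean of each of the at most $J$ summands by $\alpha^{-J}\mathbb E\max_i\overline u_iY^0_i$. Minkowski's inequality gives $\|\overline u\|_p\lesssim1$, so 3) follows from 1). ∎

*Proof of Lemma 6:* Let $\psi(\delta)=\kappa\delta-\log(\lambda\beta(\delta))$. By Assumption 2, $\psi$ is strongly convex on $[0,\overline\delta]$ and $\psi(\delta_*)=\psi'(\delta_*)=0$. Hence $\psi(\delta)\gtrsim(\delta-\delta_*)^2$.

Consider a profile of length $n\ge1$ that leaves $v\in[0,E]$ of the energy $E$ unused. Its product equals $\exp(\kappa E-\kappa v-\sum_j\psi(\delta_j))$. By the Cauchy–Schwarz inequality,
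$$\kappa v+\sum_j\psi(\delta_j)\gtrsim\frac{v^2}{E}+\frac{(E-v-n\delta_*)^2}{n}\ge\frac{(E-n\delta_*)^2}{E+n}.$$
So there is $c>0$ such that, for large $\Delta$, all $n\ge0$ and all $E\in[\Delta-M,\Delta]$,
$$e^{-\kappa E}s_n(E)\lesssim_M\exp\Big(-c\,\frac{(n-n_*)^2}{n+n_*}\Big). \tag{16}$$

Fix $x>0$. If $|n-n_*|\le x\sqrt\Delta$ and $\Delta$ is large, then $E/n\in[\underline\delta,\overline\delta]$. Since $\log\beta$ is concave and nondecreasing, the constant profile $E/n$ is optimal. Taylor's formula gives, uniformly in this range,
$$e^{-\kappa E}s_n(E)=e^{-n\psi(E/n)}=\exp\Big(-\frac{\gamma(n-n_*)^2}{2n_*}\Big)+o(1). \tag{17}$$

For the terminal error, the indices $n=T-k$ in this range contribute $o(\sqrt\Delta)$ to $\|r\|_p^p$. By (16) and (13), the others contribute at most $\epsilon(x)\sqrt\Delta$, where $\epsilon(x)\to0$ as $x\to\infty$. Since $N\asymp\sqrt\Delta$, the claim follows.

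For the average error, (16) and Lemma 2 show that the indices $n<n_*$ contribute $O_M(\sqrt\Delta)=o(N)$. For all $n$ we have $e^{-\kappa E}b_n(E)\le K$. Given $\epsilon>0$, choose $n_1$ and $E_1$ with $e^{-\kappa E_1}b_{n_1}(E_1)>K-\epsilon$. Precede the corresponding profile by $\lfloor(E-E_1)/\delta_*\rfloor$ slots that share the energy $E-E_1$ equally. By (17), with $M+E_1$ in place of $M$, their product is $(1-o(1))e^{\kappa(E-E_1)}$. Hence $r_{T-n}\le\epsilon+o(1)$ for all $n\ge n_*+n_1$. The remaining indices, at most $n_1+1$ in number, contribute a bounded amount. As $\epsilon$ is arbitrary, the claim follows. ∎

*Proof of Proposition 2:* We may silence the policy after $\tau$. It then makes at most $J$ attacks, so (5) and (7) give $\mathbb EY_k\le\alpha^{-J}/(1-\mu)$.

Let $F(y,f)=fU(y/f)$. This function is nondecreasing and 1-Lipschitz in $y$, and
$$\max(y,f)\le F(y,f)\le y+f .$$
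With $x=y/f$, its derivative in $f$ is $U(x)-xU'(x)$ almost everywhere. By Lemma 5, this derivative lies in $[1-x,1]$.

*Step 1: a potential.* Define
$$\Psi_k=e^{-\kappa S_k}F(u_kY_k,f_k),\qquad\xi_k=F(u_kY_k,f_k)-F\big(u_{k-1}(Y_k-1),f_{k-1}\big).$$
Since $Y_k-1=a_kY_{k-1}$, the equation for $U$ gives
$$\mathbb E\big[\Psi_k-e^{-\kappa S_k}\xi_k\bigm|\mathcal F_{k-1}\big]\le\Psi_{k-1},$$
with equality when $\delta_k=\pi(u_{k-1}Y_{k-1}/f_{k-1})$. Therefore
$$\mathbb E\Psi_\tau\le\Psi_0+\mathbb E\sum_{k=1}^\tau e^{-\kappa S_k}\xi_k, \tag{18}$$
with equality under Algorithm 1. Here $\Psi_0=f_0+O(1)$. We show that the last term in (18) is $o(f_0)$ in absolute value, uniformly over policies.

*Step 2: centering.* For $y\ge1$, put
$$I_k(y)=F(u_ky,f_k)-F\big(u_k(y-1),f_k\big).$$
This function takes values in $[0,u_k]$ and is $2u_k$-Lipschitz. Since $Y-1$ has the law of $aY$, (14) gives
$$\mathbb EI_k(Y)=f_k\Lambda(u_k/f_k)=f_{k-1}-f_k .$$
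The properties of $F$ now yield
$$\big|\xi_k-I_k(Y_k)+\mathbb EI_k(Y)\big|\le|u_k-u_{k-1}|\,Y_k+(f_{k-1}-f_k)\frac{u_{k-1}Y_k}{f_T}.$$
The means of the right sides sum to $O_J(1+f_0/f_T)=o(f_0)$.

*Step 3: truncation.* Let $m=\lceil\log N/\log(1/\mu)\rceil$ and
$$\widehat Y_k=\sum_{j=0}^{m-1}a^0_k\cdots a^0_{k-j+1},\qquad X_k=I_k(\widehat Y_k)-\mathbb EI_k(\widehat Y_k).$$
If $k\ge m$ and $(k-m,k]$ contains no attack, then
$$Y_k-\widehat Y_k=a^0_k\cdots a^0_{k-m+1}Y_{k-m}.$$
The right side has mean $O_J(\mu^m)$. On every path there are at most $(J+1)m$ other values of $k$, and $I_k$ is bounded. Also $|\mathbb EI_k(\widehat Y_k)-\mathbb EI_k(Y)|\lesssim u_k\mu^m$. Since $\mu^m\sum_ku_k=O(1)$, we obtain
$$\mathbb E\sum_{k=1}^T\big|I_k(Y_k)-\mathbb EI_k(Y)-X_k\big|=O_J(\log N)=o(f_0).$$

*Step 4: averaging.* Within each residue class modulo $m$, the variables $X_k$ are independent and centered. Moreover,
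$$\sum_k\operatorname{Var}X_k\le\sum_ku_k\,\mathbb EI_k(\widehat Y_k)=O(f_0).$$
Doob's $L^2$ inequality in each class, followed by the Cauchy–Schwarz inequality over the classes, gives
$$\mathbb E\max_{l\le T}\Big|\sum_{k=1}^lX_k\Big|=O\big(\sqrt{mf_0}\big)=o(f_0).$$
On every path, the factors $e^{-\kappa S_k}\mathbf 1\{k\le\tau\}$ are nonincreasing and lie in $[0,1]$. By summation by parts, $|\sum_{k\le\tau}e^{-\kappa S_k}X_k|$ is at most this maximum. Together with Steps 2 and 3, this proves the claim about (18).

*Step 5: conclusion.* We have shown that $\mathbb E\Psi_\tau\le(1+o(1))f_0$ for every policy, and that $\mathbb E\Psi_\tau=(1+o(1))f_0$ under Algorithm 1. The upper bound follows from $F(y,f)\ge y$.

For the lower bound, use $F(y,f)\le y+f$. Either $\tau=T$ or $S_\tau\ge J\underline\delta$, so
$$e^{-\kappa S_\tau}f_\tau\le f_T+e^{-\kappa J\underline\delta}f_0 .$$
Since $f_T=o(f_0)$, the result follows. ∎
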